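# Finite Sample Analysis of Average-Reward TD(λ) with Centered Traces: Optimal Dependence on λ

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of learning the average-reward TD(λ) fixed point from one trajectory depends on λ. Consider a finite ergodic chain with mixing time at most $\tau$, rewards in $[0,1]$, features of norm at most one, curvature at least $\Delta\in(0,1]$, and a fixed point of norm at most $B$. Put $H=1/(1-\lambda)$. We give a blockwise variant of TD(λ), tuned using $\tau$, $\Delta$ and the sample size $T$, whose last iterate has mean-square error

$$O\left(\frac{\max\{\tau,\min\{H,\tau\log T\}\}\cdot\min\{\tau^2,\ H^2+HB,\ H^2/\Delta\}}{\Delta^2T}\right)$$

for every $\lambda\in[0,1]$, once $T\gtrsim\tau\log^2T/\Delta$. The bound of Zhang, Zhang and Maguluri grows as $H^4(1+B^2)/\Delta^4$, whereas this one is finite even at $\lambda=1$. When the number of states and the dimension are unrestricted, we prove a lower bound for all estimators that matches up to an absolute constant, provided $\tau\ge2$, $\Delta\le1/32$, $B\ge1$ and $T\gtrsim(\tau/\Delta)^4$.

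## 1 Introduction

In a continuing task, a policy is judged by its long-run average reward and its differential value function. The standard way to learn both with linear features is average-reward TD(λ) [1]. As λ approaches one, its fixed point approaches the best linear approximation of the differential value function. It is therefore important to know how many samples a large λ costs.

Zhang, Zhang and Maguluri [2, Theorem 1 and Corollary 1] showed that TD(λ) reaches accuracy $\epsilon$ after

$$\tilde O\left(\frac{K_{\rm mix}\,(1+\|\theta^*\|^2)}{\Delta^4(1-\lambda)^4\epsilon^2}\right)$$

transitions. Here $\theta^*$ is the fixed point, $\Delta$ is the curvature of the mean update, and $K_{\rm mix}$ is a mixing constant. Later work lowered the power of the curvature for one-step methods [3, 4]. This paper asks how much of the growth in $1/(1-\lambda)$ is unavoidable.

### 1.1 Contributions and Techniques

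**Upper bound.** Theorem 1 gives finite-time bounds for a variant of TD(λ) that centers its trace and updates once per block. It uses one trajectory, $O(d)$ memory and $O(d)$ operations per transition in dimension $d$. It needs no projection and no rank condition on the features. With the tuning and sample size of Corollary 1, its error is at most a constant times

$$\frac{\min\{\tau H(H+\|\theta^*\|),\ \tau^3\log T\}}{\Delta^2T},\qquad H=\frac1{1-\lambda}.$$

This improves on [2] in $H$, $\Delta$ and $\|\theta^*\|$ simultaneously.

**Lower bound.** Theorem 2 shows that the rate in the abstract is minimax optimal, including the logarithm, under the restrictions listed there. For $\|\theta^*\|\le1$ there are three regimes.

| Trace length | Order of $\Delta^2T\times$ minimax risk |
|---|---|
| $H\le\tau$ | $\tau H^2$ |
| $\tau\le H\le\tau\log T$ | $\tau^2H$ |
| $H\ge\tau\log T$, including $\lambda=1$ | $\tau^3\log T$ |

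**Techniques.** The upper bound rests on two estimates. First, once a centered trace is longer than $\tau$, its noise variance grows only linearly with its length. Second, the Dirichlet energy of the fixed point is $O(\tau^2)$ for every λ. The lower bound uses two families of chains. One spreads a weak signal over many lags and still mixes quickly. The other has a large Bellman residual.

### 1.2 Related Literature

**Average-reward TD learning.** Asymptotic convergence for $\lambda<1$ is due to Tsitsiklis and Van Roy [1]. Konda and Tsitsiklis [5] treat $\lambda=1$ by resetting the trace at a recurrent state. Xie et al. [6] extend the finite-time theory to dependent features for $\lambda<1$.

For one-step methods, Li, Wu and Lan [3] obtain quadratic dependence on a condition number by variance reduction, assuming the features do not span the constants. Tian et al. [4] obtain quadratic dependence with two independent trajectories, and quartic dependence with one. We know of no earlier result that identifies the optimal dependence on λ.

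**Multi-step methods.** For discounted problems, Mou et al. [7] give instance-dependent bounds for TD(λ) with $\lambda<1$. Duan and Wainwright [8] give nearly minimax bounds for multi-step kernel estimators. The closest work at $\lambda=1$ is the rollout critic of Arda and Eryilmaz [9], which has cubic dependence on the mixing time and is optimal up to logarithmic factors.

**Borrowed ideas.** Skipping samples to reduce dependence appears in [10], and a running feature mean appears in [4]. The Dirichlet form was used to analyze TD in [11, 12], and our weighted average follows [13].

Variance proportional to the window length is classical in spectral estimation [14], and rates of order $\log T/T$ are familiar for analytic densities [15]. Hiding structure in a large state space is used in [16]. Our second hard family exploits the fast mixing of nonreversible motion on a cycle, as in [17].

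## 2 The Average-Reward Problem Setting

A fixed policy induces a Markov chain $(s_t)$ on a finite set $\mathcal S$, with transition matrix $P$ and reward $\mathcal R:\mathcal S\to[0,1]$. We observe $s_0,\dots,s_T$, started from an arbitrary distribution.

Unmarked norms are Euclidean or operator norms, and $\log$ has base two. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption 1.** $P$ is irreducible and aperiodic. The integer $\tau\ge1$ satisfies $\max_{s,s'}\|P^\tau(s,\cdot)-P^\tau(s',\cdot)\|_{\rm TV}\le1/2$.

**Assumption 2.** The features $\phi(s)\in\mathbb R^d$, which form the rows of $\Phi$, satisfy $\|\phi(s)\|\le1$.

Let $\pi$ be the stationary distribution, $D=\mathrm{diag}(\pi)$, and $e$ the all-ones vector. The average reward is $r=\pi^\top\mathcal R$. Write $\phi_\pi=\Phi^\top\pi$, $\tilde\phi=\phi-\phi_\pi$ and $\tilde{\mathcal R}=\mathcal R-re$. Define

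$$P^{(\lambda)}=(1-\lambda)\sum_{j\ge0}\lambda^jP^{j+1}\quad(\lambda<1),\qquad P^{(1)}=e\pi^\top,\qquad v_\lambda=\sum_{j\ge0}\lambda^jP^j\tilde{\mathcal R}.$$

Thus $v_1$ is the differential value function. The projected Bellman equation is

$$A\theta=b,\qquad A=\Phi^\top D(I-P^{(\lambda)})\Phi,\qquad b=\Phi^\top Dv_\lambda.\tag{2.1}$$

Values matter only up to an additive constant, so we work in $E=\mathrm{span}\{\phi(s)-\phi(s'):s,s'\in\mathcal S\}$, with orthogonal projection $\Pi_E$. For full-rank $\Phi$ this is the subspace used in [2].

Let $\mathcal E(f)=f^\top D(I-P^{(\lambda)})f$ be the Dirichlet form. The *curvature bound* $\Delta\in(0,1]$ is any number such that

$$\theta^\top A\theta=\mathcal E(\Phi\theta)\ge\Delta\|\theta\|^2\qquad\text{for all }\theta\in E.\tag{2.2}$$

The admissible values of $\Delta$ depend on λ. Finally, put $H=1/(1-\lambda)\in[1,\infty]$, $h=\min\{H,\tau\}$, and

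$$L(x)=\max\{\tau,\min\{H,x\}\},\qquad V(B)=\min\{\tau^2,\ H^2+HB,\ H^2/\Delta\}.$$

At $\lambda=1$ we have $V(B)=\tau^2$.

## 3 Policy Evaluation Algorithm: Centered TD(λ)

### 3.1 The Algorithm

Time is divided into epochs of $3n$ transitions. In each epoch the chain mixes for $n$ steps, the trace receives centered features for $n$ steps, and the trace then decays for $n$ steps.

> **Algorithm 1.** Input: λ, block length $n$, step sizes $\beta_k$, initial point $\theta_1$.
>
> Let $K=\lfloor T/(3n)\rfloor$. Let $\bar\phi_k$ and $\bar r_k$ be the running averages of $\phi(s_t)$ and $\mathcal R(s_t)$ over $t<3nk$.
>
> For $k=1,\dots,K-1$, write $x_u=s_{3nk+n+u}$ and set $z_{-1}=0$. For $u=0,\dots,2n-1$ compute
> $$z_u=\lambda z_{u-1}+\mathbf 1\{u<n\}\,(\phi(x_u)-\bar\phi_k),$$
> $$\delta_u=\mathcal R(x_u)-\bar r_k+(\phi(x_{u+1})-\phi(x_u))^\top\theta_k.$$
> Then set $\theta_{k+1}=\theta_k+\frac{\beta_k}{n}\sum_{u<2n}\delta_uz_u$.
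>
> Output $(\bar r_K,\theta_K)$.

The direction $\frac1n\sum_u\delta_uz_u$ is affine in $\theta_k$. We write it as $\hat b_k-\hat A_k\theta_k$.

### 3.2 Finite-Time Bounds

We first control the target.

**Lemma 1.** *Under Assumptions 1 and 2, for every $\lambda\in[0,1]$, some $\Delta>0$ satisfies (2.2), and (2.1) has a unique solution $\theta^*\in E$. Moreover,*
$$h^2+\mathcal E(\Phi\theta^*)\le CV(\|\theta^*\|).$$

In the rest of this section, $L=L(n)$ and $V=V(\|\theta^*\|)$. We require

$$n\ge\tau\lceil4\log T\rceil,\qquad T\ge\max\{6n,\ 48/\Delta\}.\tag{3.1}$$

Let $\mathbb E_k$ denote expectation given $s_0,\dots,s_{3nk}$, and let $\xi_k=\hat b_k-\hat A_k\theta^*$.

**Lemma 2.** *Under Assumptions 1 and 2 and (3.1), for $1\le k<K$ and $\theta\in E$,*

$$\theta^\top\mathbb E_k[\hat A_k]\theta\ge\tfrac34\mathcal E(\Phi\theta),\qquad\mathbb E_k\|\hat A_k\theta\|^2\le9\,\mathcal E(\Phi\theta),\tag{3.2}$$

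$$\mathbb E\|\xi_k\|^2\le\frac{CLV}{n},\qquad\mathbb E\|\mathbb E_k\xi_k\|^2\le\frac{CLV}{nk^2}.\tag{3.3}$$

By (3.2), the largest admissible step size does not shrink with $1-\lambda$ or $\Delta$.

**Theorem 1.** *Suppose Assumptions 1 and 2 and (3.1) hold, and let $\lambda\in[0,1]$. Put $U_k=\mathbb E\|\Pi_E\theta_k-\theta^*\|^2$. Then $\mathbb E(\bar r_K-r)^2\le C\tau/T$, and the following hold.*

*(a) If $\beta_k=\beta\in(0,1/72]$, then*
$$U_K\le(1-\Delta\beta)^{K-1}U_1+C\,\frac{\beta LV}{n\Delta}.$$

*(b) Let $\beta_k=\frac{4}{\Delta(k+k_0)}$ with $k_0=288/\Delta$. Let $\bar\theta$ be the average of $\theta_1,\dots,\theta_{K-1}$ with weights proportional to $k+k_0-1$. Then*
$$U_K+\frac1\Delta\,\mathbb E\,\mathcal E(\Phi(\bar\theta-\theta^*))\le C\Big(\frac{n}{\Delta T}\Big)^2U_1+C\,\frac{LV}{\Delta^2T}.$$

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $T\ge2$, and $T\ge1200\,\tau\log^2T/\Delta$. Take $\theta_1=0$, $n=\tau\lceil4\log T\rceil$, and the step sizes in (b). Then*

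$$\mathbb E(\bar r_K-r)^2+U_K+\frac1\Delta\,\mathbb E\,\mathcal E(\Phi(\bar\theta-\theta^*))\le C\,\frac{L(\tau\log T)\,V(\|\theta^*\|)}{\Delta^2T}.$$

In particular, $\tilde O(\tau V/(\Delta^2\epsilon^2)+\tau/\Delta)$ transitions suffice for accuracy $\epsilon$, and $V\le\tau^2$ for every λ.

For a fixed $\lambda<1$, the mixing time need not be known. The choice $n=\lceil T^{1/3}\rceil$ in Theorem 1(b) gives the same rate for all sufficiently large $T$.

### 3.3 Approximation Error

At $\lambda=1$ we have $\mathcal E=\mathrm{Var}_\pi$, and (2.1) says that $v_1-\Phi\theta^*$ is uncorrelated with the features. Under the conditions of Corollary 1, Pythagoras' theorem gives

$$\mathbb E\,\mathrm{Var}_\pi(v_1-\Phi\bar\theta)\le\min_\theta\mathrm{Var}_\pi(v_1-\Phi\theta)+C\,\frac{\tau^3\log T}{\Delta T}.\tag{3.4}$$

The approximation error enters with constant one.

## 4 A Matching Lower Bound

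Fix $\lambda,\tau,\Delta,B$. Let $\mathcal M$ be the class of instances that satisfy Assumptions 1 and 2, (2.2) and $\|\theta^*\|\le B$, with any number of states and any dimension. An estimator may use these parameters, $\mathcal S$, $\mathcal R$, $\Phi$, and the entire trajectory.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. For all $\lambda\in[0,1]$, $\tau\ge2$, $0<\Delta\le1/32$, $B\ge1$ and $T\ge C_0(\tau/\Delta)^4$,*

$$c\,\frac{L(\tau\log T)V(B)}{\Delta^2T}\le\inf_{\hat\theta}\sup_{\mathcal M}\mathbb E\|\Pi_E\hat\theta-\theta^*\|^2\le C\,\frac{L(\tau\log T)V(B)}{\Delta^2T}.$$

*The same bounds hold for the loss $\mathcal E(\Phi(\hat\theta-\theta^*))/\Delta$. The lower bound holds even for stationary chains with full-rank features.*

In this range the logarithm in (3.4) cannot be removed. When $H\ge\tau$, the norm of the fixed point has no effect on the minimax rate. When $H<\tau$, its effect is at most linear.

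## 5 Conclusion

For long trajectories and a fixed curvature bound, the worst-case cost of a long trace stops growing at $H\asymp\tau\log T$. A linear-memory method attains the optimal rate for every λ.

The upper bounds concern Algorithm 1, and we do not claim them for the unmodified recursion of [1, 2]. The hard instances have dimension of order $1/\Delta$, and one family has a number of states that grows with $T$. We leave open the sharp rate for a fixed state space, and adaptation to an unknown $\tau$ uniformly in λ.

# Appendices

## A Proofs in Section 3

### A.1 Mixing Estimates

Let $\rho_j=2^{-\lfloor j/\tau\rfloor}$. Then $\sum_j\rho_j=2\tau$, $\sum_j\sqrt{\rho_j}\le4\tau$ and $\sum_j\lambda^j\rho_j\le2h$. For random vectors, $\mathrm{Cov}(X,Y)=\mathbb E\langle X-\mathbb EX,Y-\mathbb EY\rangle$ and $\mathrm{Var}\,X=\mathrm{Cov}(X,X)$.

**Lemma 3.** *Let $g$ be a vector-valued function on $\mathcal S$, with stationary mean $\pi g$.*

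*(a) $\|P^jg(s)-\pi g\|\le\rho_j\max_{s',s''}\|g(s')-g(s'')\|$.*

*(b) Let the chain be stationary. If $X$ depends on the path up to time $t$ and $Y$ on the path from time $t+j$, then*
$$|\mathrm{Cov}(X,Y)|\le2\sqrt{\rho_j\,\mathrm{Var}X\,\mathrm{Var}Y}.$$
*In particular, $\mathrm{Var}\sum_tc_tg(s_t)\le C\tau\sum_tc_t^2$ when $\|g\|\le2$.*

*(c) If $\|g\|\le1$ and $N\ge\tau$, then for any initial distribution,*
$$\mathbb E\Big\|\frac1N\sum_{t<N}g(s_t)-\pi g\Big\|^4\le\frac{C\tau^2}{N^2}.$$

*Proof.* The largest total variation distance between two rows of $P^j$ is submultiplicative in $j$, so it is at most $\rho_j$. This gives (a).

The operator $P^j-e\pi^\top$ has norm at most $2\rho_j$ on $L^\infty(\pi)$ and at most $2$ on $L^1(\pi)$. By interpolation its norm on $L^2(\pi)$ is at most $2\sqrt{\rho_j}$. The Markov property reduces (b) to this bound, applied coordinatewise to $\mathbb E[X\mid s_t]$ and $\mathbb E[Y\mid s_{t+j}]$.

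For (c), let $S=\sum_{t<N}(g(s_t)-\pi g)$ and $M_j=\mathbb E[S\mid s_t,\ t<j\tau]-\mathbb ES$. By (a), $\mathbb ES$ and all increments of $M$ have norm at most $C\tau$. Hence $\mathbb E\|M_j\|^2\le Cj\tau^2$. Expanding the fourth power gives
$$\mathbb E\|M_{j+1}\|^4\le\mathbb E\|M_j\|^4+C\tau^2(\mathbb E\|M_j\|^2+\tau^2).$$
Thus $\mathbb E\|M_j\|^4\le Cj^2\tau^4$. Take $j=\lceil N/\tau\rceil$. □

Let $J$ be independent of the chain, with $\mathbb P(J>j)=\lambda^j$ for $j\ge0$. When $\lambda=1$, $J=\infty$, and the state at time $\infty$ means an independent draw from $\pi$. For the stationary chain put $G_j(f)=\mathbb E(f(s_0)-f(s_j))^2$. Then

$$2\mathcal E(f)=\mathbb E\,G_J(f).\tag{A.1}$$

In particular, $\sqrt{\mathcal E}$ is a seminorm.

### A.2 Proof of Lemma 1

We first show that

$$\mathrm{Var}_\pi f\le324(\tau/h)^2\,\mathcal E(f).\tag{A.2}$$

This is immediate for $\lambda=1$. Otherwise let $p=\lceil8\tau/H\rceil\le9\tau/h$, and let $S$ be a sum of $p$ independent copies of $J$. Minkowski's inequality and stationarity give $\mathbb EG_S(f)\le2p^2\mathcal E(f)$.

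The event $S\le4\tau$ requires at least $p$ successes in $4\tau$ trials of success probability $1/H$. By Markov's inequality it has probability at most $1/2$. For $j\ge4\tau$, Lemma 3(b) gives $G_j(f)\ge\mathrm{Var}_\pi f$. Hence $\mathbb EG_S(f)\ge\frac12\mathrm{Var}_\pi f$, and (A.2) follows.

For nonzero $\theta\in E$, the function $\Phi\theta$ is not constant. So (A.2) and compactness give (2.2) for some $\Delta>0$.

Since $\pi^\top(I-P^{(\lambda)})=0$ and $\pi^\top v_\lambda=0$, the left factor $\Phi^\top$ in $A$ and $b$ may be centered. Therefore $b\in E$ and $A$ maps $E$ into $E$. By (2.2), $A$ is invertible on $E$.

Write $\mathcal E_*=\mathcal E(\Phi\theta^*)$. Lemma 3(a) gives $\|v_\lambda\|_\infty\le2h$, so
$$\mathcal E_*=\theta^{*\top}b\le2h\sqrt{\mathrm{Var}_\pi(\Phi\theta^*)}\le2h\|\theta^*\|.$$
The first inequality and (A.2) give $\mathcal E_*\le36^2\tau^2$. The second and (2.2) give $\mathcal E_*\le4h^2/\Delta$. These three bounds, together with $h^2\le V(\|\theta^*\|)$, prove the lemma. □

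### A.3 Proof of Lemma 2

Put $\rho=\rho_n$ and $\Lambda=\min\{H,2n\}\le2L$. By (3.1), $\rho\le T^{-4}\le\Delta/48$. We also have

$$\Lambda^2\tau^2/n\le4Lh^2.\tag{A.3}$$

Indeed, if $H\le\tau$, then $\Lambda\le h$ and $\tau^2/n\le L$. Otherwise $h=\tau$ and $\Lambda^2/n\le4L$.

Condition on $s_0,\dots,s_{3nk}$, which fixes $\bar\phi_k$ and $\bar r_k$. The conditional law of $(x_0,\dots,x_{2n})$ is within total variation $\rho$ of the stationary law. We write $\mathbb E^\circ$ and $\mathrm{Var}^\circ$ for moments under the stationary law, with $\bar\phi_k,\bar r_k$ held fixed.

**Part (1): the matrix.** Let $f=\Phi\theta$ and $J_t=\min\{J,2n-t\}$. Expanding the trace and telescoping gives

$$\hat A_k\theta=\mathbb E_J\Big[\frac1n\sum_{t<n}X_t^{(J)}\Big],\qquad X_t^{(J)}=(\phi(x_t)-\bar\phi_k)\big(f(x_t)-f(x_{t+J_t})\big).\tag{A.4}$$

Here $\mathbb E_J$ averages over $J$ only. In particular $\|\hat A_k\|\le4$.

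For $n\le j\le\infty$, Lemma 3(a) yields
$$\|\mathbb E^\circ[\tilde\phi(x_0)f(x_j)]\|\le2\rho\|\theta\|,\qquad|G_j(f)-2\mathrm{Var}_\pi f|\le4\rho\|\theta\|^2.$$
The lags $J_t$ and $J$ differ only when both exceed $n$. Also, $\bar\phi_k$ does not affect the stationary mean of (A.4), because increments of $f$ have mean zero. Consequently,

$$\|\mathbb E^\circ\hat A_k\theta-A\theta\|\le4\rho\|\theta\|,\qquad\mathbb E^\circ\|X_t^{(j)}\|^2\le W_j:=4G_j(f)+32\rho\|\theta\|^2.\tag{A.5}$$

Jensen's inequality and (A.1) give $\mathbb E^\circ\|\hat A_k\theta\|^2\le8\mathcal E(f)+32\rho\|\theta\|^2$.

Passing from $\mathbb E^\circ$ to $\mathbb E_k$ changes the mean by at most $8\rho\|\theta\|$ and the second moment by at most $16\rho\|\theta\|^2$. Since $48\rho\|\theta\|^2\le\mathcal E(f)$ on $E$, we obtain (3.2).

**Part (2): the noise.** Let $\mu=\phi_\pi-\bar\phi_k$ and $\nu=r-\bar r_k$. Define
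$$Y_t=\sum_{u=t}^{2n-1}\lambda^{u-t}\tilde{\mathcal R}(x_u),\qquad S=\sum_{t<n}\tilde\phi(x_t)Y_t.$$
There are deterministic coefficients $c_u,c'_t,c''\in[0,\Lambda]$ such that

$$\hat b_k=\frac Sn+\frac\mu n\sum_{u<2n}c_u\tilde{\mathcal R}(x_u)+\frac\nu n\sum_{t<n}c'_t\tilde\phi(x_t)+c''\mu\nu.\tag{A.6}$$

**Step 1. Bounding the variance of $S$.** Let $\mathbb E^a$ be stationary expectation given $(x_u)_{u<a}$. Then $S-\mathbb E^\circ S$ is the sum of the orthogonal increments $(\mathbb E^{a+\tau}-\mathbb E^a)S$, over the multiples $a$ of $\tau$ in $[0,2n)$.

Fix such an $a$, and put $\zeta_a=\sum_{t<\min\{a,n\}}\lambda^{a-t}\tilde\phi(x_t)$. Up to a term determined by $(x_u)_{u<a}$, the sum $S$ equals
$$\Big[\zeta_aY_a+\sum_{a\le t<\min\{a+\tau,n\}}\tilde\phi(x_t)Y_t\Big]+\sum_{a+\tau\le t<n}\tilde\phi(x_t)Y_t.$$

For $a\le t<a+\tau$ we have $|\mathbb E^{a+\tau}Y_t|\le3h$: the observed rewards contribute at most $h$ and the later ones at most $2h$. Hence $\mathbb E^{a+\tau}$ of the bracket has norm at most $3h(\|\zeta_a\|+2\tau)$. By the tower property, so does $\mathbb E^a$ of the bracket.

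For $t\ge a+\tau$, the conditional mean of $\tilde\phi(x_t)Y_t$ given $x_0,\dots,x_t$ is a function $g_t(x_t)$ of norm at most $4h$. Both $\mathbb E^{a+\tau}g_t(x_t)$ and $\mathbb E^ag_t(x_t)$ lie within $8h\rho_{t-a-\tau}$ of $\pi g_t$. Summing over $t$,
$$\|(\mathbb E^{a+\tau}-\mathbb E^a)S\|\le Ch(\|\zeta_a\|+\tau).$$

Lemma 3(b) gives $\mathbb E^\circ\|\zeta_a\|^2\le C\tau\Lambda$. There are at most $3n/\tau$ increments, so
$$\mathrm{Var}^\circ(S/n)\le Ch^2(\Lambda+\tau)/n\le CLh^2/n.$$

**Step 2. Bounding the variance of $\hat A_k\theta^*$.** Use (A.4) with $\theta=\theta^*$. The vector $X_t^{(j)}$ depends only on times between $t$ and $t+\min\{j,2n\}$. Apply Cauchy–Schwarz to overlapping pairs and Lemma 3(b) to the others. This gives
$$\mathrm{Var}^\circ\Big(\frac1n\sum_{t<n}X_t^{(j)}\Big)\le\frac Cn(\min\{j,2n\}+\tau)W_j.$$
Minkowski's inequality, followed by Cauchy–Schwarz over $J$, yields
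$$\mathrm{Var}^\circ(\hat A_k\theta^*)\le\frac Cn\,\mathbb E[\min\{J,2n\}+\tau]\;\mathbb EW_J\le\frac{CL\mathcal E_*}{n}.$$

**Step 3. Bounding the centering errors.** Lemma 3(c) gives $\mathbb E\|\mu\|^4+\mathbb E\nu^4\le C\tau^2/(nk)^2$.

By Lemma 3(b), the two linear terms of (A.6) have stationary variance at most $C(\|\mu\|^2+\nu^2)\Lambda^2\tau/n$. By (A.3), the expectation of this quantity is at most $CLh^2/n$. Similarly,

$$\mathbb E[\Lambda^2\|\mu\|^2\nu^2]\le\frac{C\Lambda^2\tau^2}{n^2k^2}\le\frac{CLh^2}{nk^2}.\tag{A.7}$$

**Step 4. Combining the estimates.** Steps 1–3 and Lemma 1 give $\mathbb E[\mathrm{Var}^\circ\xi_k]\le CLV/n$.

Let $Z=4n+4\|\theta^*\|$, so that $\|\xi_k\|\le Z$ on every path. Since $\|\theta^*\|^2\le\mathcal E_*/\Delta$ and $V\ge1$, we have $Z^2\le CVT^2$.

The mean of $S/n$ differs from $b$ only through lags above $n$. Thus $\|\mathbb E^\circ S/n-b\|\le\sum_{j\ge n}\rho_j\le2\tau\rho$. With (A.5), (A.6) and $A\theta^*=b$, this gives
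$$\|\mathbb E^\circ\xi_k\|\le\Lambda\|\mu\||\nu|+\rho Z.$$
Returning to the conditional law,
$$\|\mathbb E_k\xi_k\|\le\Lambda\|\mu\||\nu|+3\rho Z,\qquad\mathbb E_k\|\xi_k\|^2\le\mathrm{Var}^\circ\xi_k+\|\mathbb E^\circ\xi_k\|^2+\rho Z^2.$$
Now (3.3) follows from (A.7), $\rho\le T^{-4}$ and $n,k\le T$. □

### A.4 Proof of Theorem 1

The bound on $\bar r_K$ follows from Lemma 3(c), because $3nK\ge T/2$.

**Part (1): a general recursion.** Let $\omega_k=\Pi_E\theta_k-\theta^*$. Every trace lies in $E$, and $\hat A_k$ vanishes on $E^\perp$. Hence
$$\omega_{k+1}=\omega_k-\beta_k\hat A_k\omega_k+\beta_k\xi_k.$$
By (3.2),
$$\mathbb E_k\|\omega_{k+1}\|^2\le\|\omega_k\|^2-(\tfrac32\beta_k-18\beta_k^2)\,\mathcal E(\Phi\omega_k)+2\beta_k\|\omega_k\|\|\mathbb E_k\xi_k\|+2\beta_k^2\mathbb E_k\|\xi_k\|^2.$$
In both cases of the theorem, $18\beta_k\le1/4$. Moreover, (2.2) gives
$$2\|\omega_k\|\|\mathbb E_k\xi_k\|\le\tfrac14\mathcal E(\Phi\omega_k)+\tfrac4\Delta\|\mathbb E_k\xi_k\|^2.$$
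Write $F_k=\mathbb E\,\mathcal E(\Phi\omega_k)\ge\Delta U_k$. Taking expectations and using (3.3),

$$U_{k+1}\le U_k-\beta_kF_k+\frac{CLV}{n}\Big(\beta_k^2+\frac{\beta_k}{\Delta k^2}\Big).\tag{A.8}$$

**Part (2): Theorem 1(a).** Iterate (A.8) with $F_k\ge\Delta U_k$. The claim follows from $\sum_j(1-\Delta\beta)^j\le1/(\Delta\beta)$ and $\sum_kk^{-2}\le2$.

**Part (3): Theorem 1(b).** Put $p=k+k_0$. Then $\beta_kF_k\ge\frac2pU_k+\frac2{\Delta p}F_k$. Multiplying (A.8) by $p(p-1)$ gives
$$p(p-1)U_{k+1}+\frac2\Delta(p-1)F_k\le(p-1)(p-2)U_k+\frac{CLV}{n\Delta^2}\Big(1+\frac p{k^2}\Big).$$
Sum over $1\le k<K$ to obtain
$$(K+k_0-2)^2U_K+\frac2\Delta\sum_{k<K}(k+k_0-1)F_k\le k_0^2U_1+\frac{CLV(K+k_0)}{n\Delta^2}.$$
Both $(K+k_0-2)^2$ and $\sum_{k<K}(k+k_0-1)$ are at least $cK(K+k_0)$. Divide by this quantity, and use the convexity of $\mathcal E$ and $K\ge T/(6n)$. □

### A.5 Proof of Corollary 1

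Since $n\le5\tau\log T$, we have $T\ge48n^2/(\tau\Delta)$, which implies (3.1). By Lemma 1, $U_1=\|\theta^*\|^2\le CV/\Delta$. The first term in Theorem 1(b) is therefore at most $C\tau V/(\Delta^2T)$. Finally, $\tau\le L(n)\le5L(\tau\log T)$ and $V\ge1$. □

## B Proofs in Section 4

### B.1 Preliminaries

Throughout this appendix the hypotheses of Theorem 2 hold, with $C_0$ sufficiently large. Write $L=L(\tau\log T)$ and $V=V(B)$, and set
$$d=\lfloor1/(32\Delta)\rfloor\ge1/(64\Delta),\qquad q=2/\tau,\qquad N=1+qT\in[2T/\tau,\ 3T/\tau].$$

Both constructions are indexed by $\alpha\in\{\pm1\}^d$ and start in stationarity. They share three ingredients:

- a *mark* $(\sigma,i)\in\{\pm1\}\times\{1,\dots,d\}$;
- a *clock* that rings independently with probability $q$ at each transition;
- a uniform sign $\chi$, drawn afresh at every time.

The standard basis vectors of $\mathbb R^d$ are $e_1,\dots,e_d$.

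We use Assouad's argument in the following form. Suppose the laws $Q_\alpha$ satisfy $\|Q_\alpha-Q_{\alpha'}\|_{\rm TV}\le1/2$ whenever $\alpha,\alpha'$ are neighbors, meaning that they differ in one coordinate. Then for every estimator $\hat\theta$ and every $\gamma>0$,

$$2^{-d}\sum_\alpha\mathbb E_{Q_\alpha}\|\hat\theta-\gamma\alpha\|^2\ge d\gamma^2/2.\tag{B.1}$$

To see this, integrate $(\hat\theta_i-\gamma)^2+(\hat\theta_i+\gamma)^2\ge2\gamma^2$ against $\min\{Q_\alpha,Q_{\alpha'}\}$ and sum over neighboring pairs.

For two laws on $\{\pm1\}$ with means $y,y'\in[-1/2,1/2]$, the chi-square bound gives

$$\mathrm{KL}\le\tfrac43(y-y')^2.\tag{B.2}$$

Divergences are in nats. By Pinsker's inequality, $\mathrm{KL}\le1/8$ implies total variation at most $1/4$.

### B.2 A Chain with Hidden Memory

**Proposition 1.** *The minimax risk is at least $cLh^2/(\Delta^2T)$.*

*Proof.* Set
$$\ell=\max\{1,\lfloor\min\{H/\tau,\tfrac18\log T\}\rfloor\},\qquad\varepsilon^2=\frac{d}{100N\ell},\qquad\eta=2^\ell\varepsilon.$$
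Then $\ell\tau\ge cL$ and $\min\{H,\ell\tau\}=\ell h$. Since $16^\ell\le\sqrt T$ and $\tau d^2\le\sqrt T$, we have $N\eta^4\le10^{-4}$. In particular $\eta\le1/10$.

**Step 1. Construction.** A *slow chain* carries a current mark $(\sigma,i)$, a stored mark $(\sigma^\circ,i^\circ)$, an age $a\in\{0,\dots,\ell\}$ and a sign $y$. One slow step does the following.

1. Draw a new current mark uniformly.
2. With probability $1/2$, *reset*: store the current mark and set $a=0$. Otherwise keep the stored mark and replace $a$ by $\min\{a+1,\ell\}$.
3. Draw $y\in\{\pm1\}$ with mean $2^{a+1}\varepsilon\,\alpha_{i^\circ}\sigma^\circ\,\mathbf 1\{a<\ell\}$. This mean has magnitude at most $\eta$.

The slow chain moves when the clock rings and stays put otherwise.

Let $w$ record the age and, if $a\ge1$, the stored mark. Identify its possible values with the group $\mathbb G=\mathbb Z/(1+2d\ell)\mathbb Z$. At every time draw a fresh uniform label $\iota\in\{1,\dots,4(T+1)^2\}$. For a fixed *key* $\kappa$ mapping labels to $\mathbb G$, define the state, feature and reward by
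$$s=(\sigma,i,y,\chi,\iota,\ w+\kappa(\iota)),\qquad\phi(s)=\frac{\sigma+\chi}2\,e_i,\qquad\mathcal R(s)=\frac{1+y}2.$$
This is a Markov chain for each $(\alpha,\kappa)$. The objects $\mathcal S$, $\Phi$ and $\mathcal R$ do not depend on $(\alpha,\kappa)$.

Two copies driven by the same randomness merge at the first reset. They remain apart for $\tau$ steps with probability at most $(1-1/\tau)^\tau<1/2$. The stationary law has full support, so Assumption 1 holds. Assumption 2 is immediate.

**Step 2. The fixed point.** Index the stationary slow chain by $m\in\mathbb Z$. The ages are independent of the marks, and their stationary law $p$ has $p(j)=2^{-j-1}$ for $j<\ell$. Hence

$$\bar y_m^\alpha:=\mathbb E[y_m\mid\text{all marks}]=\varepsilon\sum_{j<\ell}\alpha_{i_{m-j}}\sigma_{m-j}.\tag{B.3}$$

The features have mean zero. The matrix $\mathbb E[\phi(s_0)\phi(s_t)^\top]$ equals $I/(2d)$ for $t=0$ and $(1-q)^tI/(4d)$ for $t\ge1$. So $A=a_*I$, where $a_*\in[1/(4d),1/(2d)]$ does not depend on $(\alpha,\kappa)$. This gives (2.2), with $E=\mathbb R^d$.

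Let $N_t$ count the rings in $t$ transitions. By (B.3),
$$b=\frac{\varepsilon\Gamma}{4d}\,\alpha,\qquad\Gamma=\sum_{t\ge0}\lambda^t\,\mathbb P(N_t<\ell).$$
We have $\Gamma\le\ell/q$. Markov's inequality gives $\mathbb P(N_t<\ell)\ge1/2$ for $t\le\ell\tau/4$, and therefore $\Gamma\ge c\min\{H,\ell\tau\}=c\ell h$.

Thus $\theta^*=\gamma\alpha$, where $\gamma\in[\varepsilon\Gamma/2,\varepsilon\Gamma]$ does not depend on $(\alpha,\kappa)$. Moreover,

$$\frac{cLh^2}{\Delta^2T}\le d\gamma^2\le\frac{d^2\tau^3\ell}T\le\ell\,T^{-1/4}\le1.\tag{B.4}$$

All these instances therefore belong to $\mathcal M$.

**Step 3. Information in the rewards.** Let $p_m$ be the conditional law, under $\alpha$, of the age $a_m$ given all marks and $y_0,\dots,y_{m-1}$. Then $p_0=p$.

Conditioning on $y_m$ changes $p_m$ by at most $2\eta/(1-\eta)\le4\eta$ in $\ell^1$. The next age transition contracts $\ell^1$ distances by $1/2$. Hence
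$$\|p_{m+1}-p\|_1\le\tfrac12(\|p_m-p\|_1+4\eta).$$
By induction, $\|p_m-p\|_1\le4\eta$ for every history. The conditional mean of $y_m$, given all marks and $y_0,\dots,y_{m-1}$, is therefore within $4\eta^2$ of $\bar y_m^\alpha$.

For neighbors, (B.3) gives $\mathbb E(\bar y_m^\alpha-\bar y_m^{\alpha'})^2=4\varepsilon^2\ell/d$. Reveal the clock and all marks, which are independent and have a law free of $\alpha$. The expected number of observed draws of $y$ is $N$. By the chain rule and (B.2), the divergence between the two laws of the $(\sigma,i,y)$-trajectory is at most
$$\frac43N\Big(\frac{8\varepsilon^2\ell}d+128\eta^4\Big)\le\frac43(0.08+0.0128)<\frac18.$$

**Step 4. Information in the remaining coordinates.** Let $Q_\alpha$ be the law of $s_0,\dots,s_T$ averaged over a uniformly random key. The $T+1$ labels are distinct except with probability at most $1/8$.

Given distinct labels, the values $w+\kappa(\iota)$ are independent, uniform, and independent of the other coordinates. The labels and the signs $\chi$ carry no information about $\alpha$. Thus $\|Q_\alpha-Q_{\alpha'}\|_{\rm TV}\le1/8+1/4$ for neighbors.

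The worst-case risk dominates the average over $(\alpha,\kappa)$. Now (B.1) and (B.4) finish the proof. □

### B.3 A Chain with a Large Bellman Residual

**Proposition 2.** *There is an absolute constant $C_1\ge2$ such that, if $V\ge C_1H^2$, the minimax risk is at least $c\tau V/(\Delta^2T)$.*

*Proof.* The hypothesis implies $\lambda<1$ and $V\le2HB$. Put $M=\lfloor c_1\sqrt V\rfloor$. We choose $c_1$ small and then $C_1$ large, so that $M\ge c_1\sqrt V/2$ and

$$3000H\le M\le\tau/44,\qquad M^2\le c_1^2\min\{H^2/\Delta,\ 2HB\}.\tag{B.5}$$

**Step 1. A base chain.** On $\mathbb Z/2M\mathbb Z$, move from $x\ne0$ to $x+1$. From $0$, move to $1$ with probability $1/M$ and stay otherwise. The stationary mass is $M/(3M-1)$ at $0$ and $1/(3M-1)$ at every other point.

From any start, the chain is at $0$ after $2M$ steps with probability at least $(1-1/M)^{2M}\ge1/16$. Its $\tau$-step rows are therefore within total variation $(15/16)^{22}<1/4$ of each other.

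Take the reward to be $u(x)=\min\{x,2M-x\}/M$ for $0\le x<2M$. It changes by at most $1/M$ per step. The sets $\{u=0\}$ and $\{u\ge1/2\}$ each have mass at least $1/3$, so $\mathrm{Var}_\pi u\ge1/36$.

The autocovariance of $u$ at lag $j$ is thus at least $1/36-j^2/(2M^2)$. Since $\sum_j\lambda^jj^2\le2H^3$,
$$H/72\le b_0:=u^\top Dv_\lambda\le H.$$

Let $g=(P^{(\lambda)}-I)u$. Then $|g|\le H/M$. From $1\le x\le M/2$, the reward increases for the next $M-x$ steps, so
$$g(x)\ge\frac{\mathbb E\min\{J,M-x\}-\mathbb E(J-M+x)_+}M=\frac HM(1-2\lambda^{M-x})\ge\frac H{2M}.$$
These states have mass at least $1/9$, and hence $\pi|g|\ge H/(18M)$.

By (A.1) and Jensen's inequality, $\pi(g^2)\le2\mathcal E(u)\le\mathbb EJ^2/M^2\le2H^2/M^2$. Therefore
$$\frac{H^2}{648M^2}\le a_0:=\mathcal E(u)\le\frac{H^2}{M^2}.$$

Put $\vartheta=b_0/a_0\in[M^2/(72H),\ 648M^2/H]$, and define the residual $\psi=v_\lambda+\vartheta g$. Using $|v_\lambda|\le H$ and (B.5),

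$$u^\top D\psi=0,\qquad M/3000\le\pi|\psi|\le649M.\tag{B.6}$$

**Step 2. Construction.** Let $\varepsilon^2=d/(100N)$, so that $\varepsilon\sqrt d\le1/10$. Run the base chain independently of the clock, the marks and $\chi$. Whenever the clock rings, redraw the mark from the law $(1+\varepsilon\alpha_i\sigma)/(2d)$.

Let $w(x)\in\{\pm1\}$ be the sign of $\psi(x)$. Define
$$s=(x,\sigma,i,\chi),\qquad\mathcal R(s)=u(x),\qquad\phi(s)=\Big(\frac{u(x)}2,\ \frac{\sigma w(x)+\chi}4\,e_i\Big)\in\mathbb R^{1+d}.$$
The stationary law has full support, and the $\tau$-step rows are within total variation $1/4+(1-q)^\tau<1/2$. So Assumptions 1 and 2 hold.

For $\theta=(\theta_0,\theta')$, write $f_0=\theta_0u/2$ and $f_1=\sigma w\theta'_i/4$. Because $\chi$ is drawn afresh at every time,
$$\mathcal E(\Phi\theta)=\mathcal E(f_0+f_1)+\frac{\|\theta'\|^2}{16d},\qquad\mathcal E(f_1)\le2\pi(f_1^2)=\frac{\|\theta'\|^2}{8d}.$$
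It follows that
$$\theta_0^2a_0/4=\mathcal E(f_0)\le2\mathcal E(f_0+f_1)+2\mathcal E(f_1)\le4\mathcal E(\Phi\theta).$$
Hence $\mathcal E(\Phi\theta)\ge\frac1{32}\min\{a_0,1/d\}\|\theta\|^2$. For small $c_1$, (B.5) gives $a_0\ge32\Delta$. Thus (2.2) holds, with $E=\mathbb R^{1+d}$.

**Step 3. The fixed point.** Let $\theta^\circ=(2\vartheta,0)$. By (B.6),
$$b-A\theta^\circ=\mathbb E[\phi(s)\psi(x)]=\Big(0,\ \frac{\varepsilon\,\pi|\psi|}{4d}\,\alpha\Big).$$

Let $A^0$ be the matrix $A$ at $\varepsilon=0$. By the symmetry of the marks and Step 2, $A^0=\mathrm{diag}(a_0/4,\ a'I)$ with $a'\in[1/(16d),3/(16d)]$.

Compare $\mathbb E[\phi(s_0)\phi(s_t)^\top]$ with its value at $\varepsilon=0$, using $\mathbb E[\sigma e_i]=\varepsilon\alpha/d$. The corner entry is unchanged. The other entries of the first row and column change by at most $\varepsilon/d$, and all remaining entries by at most $\varepsilon^2/d^2$. This holds for every $t$, so
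$$\|A-A^0\|\le C\varepsilon/\sqrt d\le C\sqrt{\tau/T}.$$

Put $\gamma=\varepsilon\,\pi|\psi|/(4da')$, which lies between $c\varepsilon M$ and $C\varepsilon M$. Then
$$A\big(\theta^*-\theta^\circ-(0,\gamma\alpha)\big)=(A^0-A)(0,\gamma\alpha).$$
Since $\|A^{-1}\|\le1/\Delta$ and $C_0$ is large,

$$\|\theta^*-\theta^\circ-(0,\gamma\alpha)\|\le\gamma\sqrt d/4.\tag{B.7}$$

In particular, $\|\theta^*\|\le2\vartheta+2\gamma\sqrt d\le CM^2/H\le2Cc_1^2B$, where $C$ does not depend on $c_1$. For small $c_1$, the instances belong to $\mathcal M$.

**Step 4. Testing.** Reveal the clock. Only the marks depend on $\alpha$, and the expected number of draws is $N$. By (B.2), neighboring trajectory laws have divergence at most $16N\varepsilon^2/(3d)<1/8$.

Apply (B.1) to the last $d$ coordinates of the estimator. With (B.7) and the inequality $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$, the average risk is at least
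$$\Big(\frac14-\frac1{16}\Big)d\gamma^2\ge\frac{c\,d^2M^2}N\ge\frac{c\,\tau V}{\Delta^2T}.\qquad\square$$

### B.4 Proof of Theorem 2

For large $C_0$, the condition on $T$ implies that of Corollary 1. Since $V(\cdot)$ is nondecreasing, the corollary gives the upper bound for both losses.

If $V<C_1H^2$, then $V\le C_1h^2$, because $V\le\tau^2$. Proposition 1 then gives the lower bound. If $V\ge C_1H^2$, then $H\le\tau$ and $L=\tau$, so Proposition 2 gives it.

In both families the chain is stationary and (2.2) holds on the whole parameter space. The features therefore have full rank, and $\mathcal E(\Phi(\hat\theta-\theta^*))/\Delta\ge\|\hat\theta-\theta^*\|^2$. This proves the lower bound for the second loss. □
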